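# A Sharp Threshold for Sparse Principal Eigenvector Estimation by Adaptive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of sparse principal component analysis when each $d$-dimensional sample is seen through only $m$ adaptively chosen linear measurements. The noise is white, the principal eigenvector has at most $s$ nonzero entries, and $\theta$ is the ratio of the eigengap to the noise level. For $s\to\infty$ and $sm\le d/\log^4 d$, estimation has an all-or-nothing transition at
$$n^*=\frac{4\,sd\log s}{\kappa_m\theta^2},\qquad \kappa_1=\tfrac12,\quad \kappa_2=\tfrac98,\quad \kappa_m=m-1\ \ (m\ge3).$$
With $\alpha n^*$ samples and $\alpha<1$, the best achievable squared alignment is $s^{\alpha-1+o(1)}$. For $\alpha>1$, a linear-time algorithm has vanishing error on every $s$-sparse vector. The computational gap of sparse PCA is therefore absent in this model, even in the leading constant. Reaching error $\epsilon$ takes $\Theta\big(\frac{sd}{m\theta^2}(\log s+1/\epsilon)\big)$ samples. Non-adaptive sensing costs a further factor $d/m$, up to logarithms, and a slightly miscalibrated noise floor forces $\Omega(d^2/(m\theta)^2)$ samples. These results answer a question of Saad-Falcon, Ancelin and Romberg.

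## 1 Introduction

A large sensor array often has far fewer receive channels than elements. It reports a few linear combinations of each snapshot, and it may choose the next combinations using what it has already seen. Saad-Falcon, Ancelin and Romberg (2026) studied principal component analysis (PCA) with two such measurements per sample. They found that the sample size scales as $d$ with full observations, as $d^2$ with adaptive measurements, and at least as $d^3$ with non-adaptive ones.

A quadratic cost is prohibitive for large arrays, and the usual remedy is structure. A millimeter-wave source occupies few beams, and a neuron is seen by few electrodes. Saad-Falcon et al. leave sparse PCA from compressive measurements as an open problem.

The answer cannot be read off from the fully observed theory. There, about $s\log(d/s)$ samples suffice, but known efficient methods need about $s^2$ when $s\le\sqrt d$. With two measurements, running diagonal thresholding a coordinate at a time takes about $s^2d\log d$ samples, and ignoring sparsity takes $d^2\log d$. Existing lower bounds for eigenvector sensing perturb a known direction, so they do not measure the cost of finding the signal in the first place.

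We solve the problem, including its leading constant.

**Theorem 1.1 (Informal).** *Consider white noise, an $s$-sparse principal eigenvector with $1\ll s\le d/(2\log^4d)$, and two adaptive measurements per sample. Let*
$$n^*=\frac{32}{9}\cdot\frac{sd\log s}{\theta^2}.$$

***Upper bound:*** *Algorithm 1 has vanishing error after $(1+\delta)n^*$ samples, using $O(1)$ amortized operations per sample.*

***Lower bound:*** *After $(1-\delta)n^*$ samples, every scheme is asymptotically orthogonal to the eigenvector in the worst case, whatever its running time.*

Our contributions are:

- A sharp threshold, and the exponent of the optimal alignment below it, for every $m\le d/(s\log^4d)$.
- A linear-time algorithm that attains the threshold with no minimum-magnitude assumption on the nonzero entries.
- A leave-one-out lower bound that is sharp against arbitrary adaptive linear measurements.
- The optimal dependence on the target error, and lower bounds showing that adaptivity and a calibrated noise floor are both needed.

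Section 2 discusses earlier work and Section 3 gives the model and algorithm. Section 4 states the results, Section 5 explains the constant, and Section 6 lists what remains open. The appendices contain complete proofs.

## 2 Related Work

### 2.1 Sparse PCA

Vu and Lei (2013) and Cai, Ma and Wu (2013) give the minimax rates under full observation. Diagonal and covariance thresholding are efficient but need more samples (Johnstone and Lu, 2009; Deshpande and Montanari, 2016). Reductions from planted clique indicate that this gap is inherent (Berthet and Rigollet, 2013; Brennan and Bresler, 2019). Fully observed sparse spiked models also have all-or-nothing transitions (Barbier, Macris and Rush, 2020; Niles-Weed and Zadik, 2020), at thresholds that efficient algorithms are not known to reach. Kumar et al. (2026) study fast algorithms when the noise is not white.

### 2.2 Compressive Measurements and Adaptive Sensing

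Azizyan, Krishnamurthy and Singh (2018) analyze covariance estimation from independent random projections. Pairing a measurement along the current estimate with exploratory measurements is due to Ongie et al. (2017), and Saad-Falcon et al. (2026) analyze this design under noise. Castro, Lugosi and Savalle (2014) detect sparse correlations by adaptive coordinate sampling. We allow arbitrary linear measurements and study estimation.

### 2.3 Sequential Search for Sparse Signals

For a sparse *mean*, adaptivity removes the logarithm of the dimension (Haupt, Castro and Nowak, 2011; Malloy and Nowak, 2014). Arias-Castro, Candès and Davenport (2013) and Castro (2014) prove lower bounds for that problem, and our bound on the dependence on $\epsilon$ adapts their arguments. Our coordinate tests are Wald's (1945) sequential tests with a very short lower barrier, as in quickest search (Lai et al., 2011). In those problems the strength of a measurement is fixed. In ours it is proportional to how much of the eigenvector has been found.

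### 2.4 Bounds on the Warmup Phase

Lattimore and Hao (2021) build an estimate for bandit phase retrieval one direction at a time, using each discovery to amplify later measurements. We use the same idea. Recursive bounds on the growth of alignment appear in Simchowitz, El Alaoui and Recht (2018) for matrix-vector queries, and in Rajaraman et al. (2024) for ridge bandits. Dey (2026) finds a transition at order $d\log d$ for fully observed Oja's algorithm. These works concern dense vectors.

## 3 Problem Setup

Samples $v_t\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ are independent. At time $t$ a scheme chooses $A_t\in\mathbb R^{m\times d}$, using the past and its own randomness, and observes $A_tv_t$. After $n$ samples it outputs a unit vector $\hat u$. The scheme is *non-adaptive* if all $A_t$ are chosen independently of the data.

We scale the noise level $\lambda_2$ to one, so that $\theta=\Delta/\lambda_2$ is the nominal eigengap, and take
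$$\Sigma=I+\theta uu^T,\qquad u\in\mathcal U=\{u:\ \|u\|_0\le s,\ 1\le\|u\|^2\le2\}.$$
The true eigengap thus lies between $\theta$ and $2\theta$. The principal eigenvector is $\bar u=u/\|u\|$, and the *error* is $1-(\hat u^T\bar u)^2$. The scheme knows $s$ and $\theta$. Sparsity in any known orthonormal basis reduces to this case by a rotation.

Throughout, $0<\theta\le\theta_0$ for an arbitrary fixed $\theta_0$. Positive constants $c,C$ depend only on $\theta_0$, and $c_\delta,C_\delta$ may also depend on $\delta$. Their values may change between occurrences. Logarithms are natural. Define
$$\kappa=\kappa_m=\max_{0\le q\le1}q(m+1-2q),\qquad n_0=\frac{4sd}{\kappa\theta^2},\qquad n^*=n_0\log s .$$
The maximizer is $q=\min\{1,(m+1)/4\}$, and $m/2\le\kappa\le m$. The upper bound assumes
$$sm\log^4d\le d. \tag{1}$$

### 3.1 Algorithm

The algorithm keeps a list $\mathcal L$ of discovered coordinates, a unit *anchor* $a$ supported on $\mathcal L$, and a lower estimate $r$ of $|a^Tu|$. It uses three primitives.

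**Reading.** For unit vectors $x,y$, the empirical variances along $x+y$ and $x-y$ give an estimate of
$$x^T\Sigma y-x^Ty=\theta(x^Tu)(y^Tu).$$
By Bernstein's inequality, for $0<\nu\le\theta_0$, a reading from $C\nu^{-2}\log d$ samples is accurate to within $\nu$ except with probability $d^{-3}$.

**Scores.** One sample $v$ gives a score $\xi_j$ to each of up to $m$ *active* coordinates. The *diagonal scores* are $\xi_j=v_j^2-1$.

For *anchored scores*, each active coordinate lies outside the support of $a$ and carries a sign $\sigma_j$. Assign the active coordinates uniformly at random to distinct slots $0,\dots,m-1$. Put $z_i=\sigma_je_j$ if slot $i$ holds $j$, and $z_i=0$ if it is empty. With $q$ the maximizer above and $\zeta$ a fair random sign, measure
$$y_0=\big(\sqrt q\,a+\zeta\sqrt{1-q}\,z_0\big)^Tv,\qquad y_i=z_i^Tv\quad(1\le i<m).$$
Then set
$$\xi_j=\frac m\kappa\times\begin{cases}\sqrt{q(1-q)}\;\zeta\,(y_0^2-1)&\text{if $j$ is in slot }0,\\ \sqrt q\;y_0y_i&\text{if $j$ is in slot }i\ge1.\end{cases}$$

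**Scan$(b,H)$.** Process a queue of coordinates, keeping $m$ of them active while the queue lasts. Coordinate $j$ starts with balance $Z_j=H$, and each sample adds $\xi_j-b$ to it while it is active. It is *rejected* as soon as $Z_j\le0$. It is *accepted* if it survives $T=\lceil b^{-2}\log^2d\rceil$ updates.

> **Algorithm 1: Sparse Adaptive Sensing** (parameters $\delta,\epsilon$)
>
> 1. **Seed.** Scan all coordinates with diagonal scores, $b=\theta/(4s)$ and $H=1/(\delta^2\theta)$. Read $u_j^2$ to within $\delta/(8s)$ for each accepted $j$, and let $j_0$ have the largest reading. Set $\mathcal L=\{j_0\}$ and $a=e_{j_0}$. Set $r^2$ to that reading minus $\delta/(8s)$.
>
> 2. **Warmup.** While $r^2<\delta^8$, perform the following *sweep*, with $\gamma=\delta^{-5}$ the first time and $\gamma=\delta$ afterwards.
>    - (a) Queue each $j\notin\mathcal L$ independently with probability $p=2\gamma r^2/\delta$, and give it a fair random sign.
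>    - (b) Scan with anchored scores, $b=\theta r/(2\sqrt s)$ and $H=\delta m/(2\kappa b)$. Add the accepted coordinates to $\mathcal L$.
>    - (c) For $j\in\mathcal L$, read $\theta(a^Tu)u_j$ to within $\delta\theta r^2/(4\sqrt{|\mathcal L|})$. Replace $a$ by the normalized vector of readings.
>    - (d) Read $(a^Tu)^2$ to within $\delta r^2/4$. Replace $r^2$ by this reading minus $\delta r^2/4$.
>
> 3. **Local phase.** Put $b=\delta\theta r\sqrt{\epsilon/s}$ and $H=1/b$. Scan all $j\notin\mathcal L$ with anchored scores, once with all signs $+$ and once with all signs $-$. Add the accepted coordinates to $\mathcal L$. Read $\theta(a^Tu)u_j$ to within $b$ for $j\in\mathcal L$, and return the normalized vector of readings.

If the sample budget runs out or a step is undefined, the algorithm returns its current anchor, or $e_1$ if it has none. Queues can be generated on the fly. A budget of $n\ge n^*$ samples therefore needs $O(mn)$ operations for fixed $\delta$, and a successful run stores $O(s+m)$ numbers.

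## 4 Main Results

The upper bound has two phases. The alignment first grows exponentially, and the error then decays as $1/n$.

**Theorem 4.1 (Upper Bound).** *Let $\delta,\epsilon\in(0,1)$. Assume (1) and $s\ge C_\delta$, and run Algorithm 1 with parameters $c\delta$ and $\epsilon$. For every $u\in\mathcal U$, the following hold with probability at least $1-\delta$.*

*(i) **Warmup Phase.** For $C_\delta n_0\le n\le n^*$, the anchor held after $n$ samples satisfies*
$$(a^T\bar u)^2\ge\frac{c_\delta}{s}\,e^{(1-\delta)n/n_0}.$$

*(ii) **Local Convergence Phase.** The algorithm stops within $(1+\delta)n^*+C_\delta n_0/\epsilon$ samples, with error at most $\epsilon$.*

No scheme improves either phase.

**Theorem 4.2 (Lower Bound).** *Let $1\le m\le d$, and consider any adaptive scheme using $n$ samples.*

*(i) If $\delta\in(0,1)$ and $C_\delta\le s\le d/C_\delta$, then*
$$\inf_{u\in\mathcal U}\mathbb E_u(\hat u^T\bar u)^2\le C_\delta\Big(\frac1s+\frac md\Big)e^{(1+\delta)n/n_0}.$$

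*(ii) Let $C\le s\le d/2$ and $\epsilon\le10^{-4}$. If the error is at most $\epsilon$ with probability at least $3/4$ for every $u\in\mathcal U$, then $n\ge c\,n_0/\epsilon$.*

The proofs are in Appendices A and B. Let $n(\epsilon)$ be the smallest budget with which some adaptive scheme has error at most $\epsilon$, with probability at least $3/4$, for every $u\in\mathcal U$.

**Corollary 4.3 (Sharp Threshold).** *Let $s\to\infty$, with $d,m,\theta$ varying arbitrarily subject to (1).*

1. *For every fixed $\epsilon\in(0,1)$, $n(\epsilon)=(1+o(1))\,n^*$.*
2. *For fixed $\alpha\in(0,1)$, the best worst-case value of $\mathbb E(\hat u^T\bar u)^2$ after $\alpha n^*$ samples is $s^{\alpha-1+o(1)}$. For fixed $\alpha>1$ it tends to one.*
3. *Uniformly in $0<\epsilon\le1/2$,*
$$n(\epsilon)=\Theta\Big(\frac{sd}{m\theta^2}\Big(\log s+\frac1\epsilon\Big)\Big).$$

*Proof.* Under (1), $m/d\le1/s$, and $n_0=o(n^*)$. For the first two claims, combine Theorem 4.1 with Theorem 4.2(i) and let $\delta\to0$ (and $\epsilon\to0$ when $\alpha>1$). The third also uses Theorem 4.2(ii) when $\epsilon\le10^{-4}$. ∎

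**Non-Adaptive Compression Penalty.** Fixing the measurements in advance costs another factor $d/m$, up to logarithms.

**Theorem 4.4.** *Let $C\le s\le d/2$, $m\le d$ and $\epsilon\le10^{-4}$. The analogue $n_{\rm na}(\epsilon)$ of $n(\epsilon)$ for non-adaptive schemes satisfies*
$$\frac{c\,sd^2}{m^2\theta^2\epsilon}\le n_{\rm na}(\epsilon)\le\frac{C\,sd^2\log d}{m^2\theta^2\epsilon}.$$

For two measurements, the dense hierarchy $d,\ d^2,\ d^3$ thus becomes $s,\ sd,\ sd^2$, up to logarithms.

**Comparison to Prior Work.** The upper and lower constants of Saad-Falcon et al. differ by a factor of about $10^4$. Here the constants at the threshold agree. Their upper bound also includes a warmup of order $d^2\log d$ with no matching lower bound. Taking $m=2$ and $s$ a small multiple of $d$ in Theorem 4.2(i) shows that every scheme needs such a warmup on our class.

The range of $m$ in (1) is essentially the largest in which an efficient optimal algorithm should be expected. For $m\gg d/s$, the quantity $sd/m$ falls below $s^2$, which is the conjectured barrier for efficient algorithms with full observations when $s\le\sqrt d$.

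### 4.1 Extension: An Uncalibrated Noise Floor

The dense theory permits arbitrary trailing eigenvalues at no extra cost. The sparse theory does not. An unknown change of $\theta/s$ in the individual noise variances already restores the quadratic dependence on $d$.

**Theorem 4.5.** *Let $\max\{2,2\theta_0\}\le s<d$. Draw $u$ uniformly from the vectors with $s$ entries equal to $\pm s^{-1/2}$ and all others zero. Let*
$$\Sigma_u=\operatorname{diag}(1-\theta u_j^2)+\theta uu^T,$$
*which has principal eigenvector $u$ and eigengap $\theta(1-1/s)$. Every adaptive scheme using $n$ samples satisfies*
$$\mathbb E(\hat u^Tu)^2\le\frac1d+\frac{\theta m\sqrt{2n}}{d}.$$

The construction is related to the hidden correlated pair of Shamir (2014).

## 5 Proof Techniques

This section explains informally where the threshold comes from.

### 5.1 Information per Sample

Suppose the anchor has squared alignment $M\ll1$. Each of the $m-1$ ordinary slots supplies Fisher information $q\theta^2M$ about its coordinate, through a correlation. Slot $0$ supplies $2q(1-q)\theta^2M$, through a variance. The total is $q(m+1-2q)\theta^2M$. For $m=2$ the optimum is $q=3/4$, so the first measurement should be tilted $30^\circ$ away from the current estimate.

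### 5.2 Warmup Phase

A sequential test for the value $s^{-1/2}$ with a short log-likelihood barrier $h$ spends information $2hs$ on a zero coordinate. It finds a nonzero coordinate with probability about $h/2$, where the factor $1/2$ comes from guessing the sign. Testing a fraction $p$ of the coordinates therefore costs $2hspd/(\kappa\theta^2M)$ samples and adds $ph/2$ to $M$. Hence
$$\frac{dM}{dn}\approx\frac{M}{n_0},$$
and growing from $1/s$ to a constant takes $n_0\log s$ samples. An elementary inequality shows that unequal magnitudes only help.

### 5.3 The Lower Bound

We draw the coordinates independently and follow the two log-likelihood ratios $\ell_j^\pm$ of coordinate $j$, given all other coordinates.

The sum $\ell_j^++\ell_j^-$ drifts down and has almost no noise. A scheme therefore cannot keep both signs favorable at once. A potential function turns this observation into the factor $1/2$ above, which the usual Kullback–Leibler bound misses.

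A leave-one-out identity, in the spirit of the cavity method, then shows that undiscovered coordinates add almost nothing to the signal captured by any measurement. The information reaching zero coordinates is consequently at most about $\kappa$ times the number of discoveries, in suitable units. These two facts close a linear recurrence with growth rate $1/n_0$.

## 6 Limitations and Future Work

The threshold is asymptotic. The lower-order terms are smaller only by a factor $\log s$, and we have neither optimized their constants nor run experiments. The coefficient of $1/\epsilon$ is determined only up to a constant.

The model is real and Gaussian, with bounded $\theta$. The lower bound uses the freedom of $\|u\|$ to vary slightly within $\mathcal U$. For $m$ beyond (1) the lower bounds still hold, but we give no matching upper bound. Several sparse components and coherent dictionaries are natural next cases.

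## Appendix A: Proof of the Upper Bound

In this appendix $\delta$ is the parameter of the algorithm. It is a small constant, and $s$, hence also $d$, is large in terms of $\delta$. We prove Theorem 4.1 with $C\delta$ in place of $\delta$. By (1),
$$s^2\log^3d/\theta^2\le n_0/\log d. \tag{2}$$
Call a coordinate *null* if $u_j=0$.

### A.1 Moments of the Scores

We say that the scores satisfy condition $\mathrm M(V,\lambda_0)$ if, given the past, the active scores have means $\nu_j$ and
$$\log\mathbb E\,e^{\lambda^T(\xi-\nu)}\le V\|\lambda\|^2/2\qquad\text{for }\|\lambda\|\le\lambda_0 .$$

**Lemma A.1.** *Diagonal scores have $\nu_j=\theta u_j^2$. Anchored scores have $\nu_j=\theta\rho\sigma_ju_j$, where $\rho=a^Tu$. Both satisfy $\mathrm M(C,c)$. If the active set $J$ has $\rho^2+\|u_J\|^2\le2\delta$, then anchored scores satisfy $\mathrm M\big((1+C\delta)m/\kappa,\ \delta\big)$.*

*Proof.* The diagonal means are immediate. An anchored score has mean $\frac m\kappa q\,\theta\rho\sigma_ju_j$ in a slot $i\ge1$, and mean $\frac m\kappa2q(1-q)\,\theta\rho\sigma_ju_j$ in slot $0$. Average over the slots and use $(m-1)q+2q(1-q)=\kappa$.

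Let $\|\lambda\|=1$. Given the slots and $\zeta$, the variable $\lambda^T\xi$ is a bounded constant plus a quadratic form in $v$ of Frobenius norm at most $C$. Since $\|\Sigma\|\le C$, its subexponential norm is at most $C$. Taylor expansion gives
$$\log\mathbb E e^{t\lambda^T(\xi-\nu)}\le\tfrac12t^2\big(\operatorname{Var}(\lambda^T\xi)+C|t|\big),\qquad|t|\le c.$$
This proves $\mathrm M(C,c)$.

For the last claim, index $\lambda$ by slots, with zeros in empty slots, and put $Y=\sum_{i\ge1}\lambda_iy_i$. Write $\lambda_{\circ}$ for the entry in slot $0$. Then
$$\lambda^T\xi=\frac m\kappa\Big[\sqrt{q(1-q)}\,\zeta\lambda_\circ(y_0^2-1)+\sqrt q\,y_0Y\Big].$$
The covariance matrix of $(y_0,Y)$ is within $C\delta$ of its value at $\theta=0$. At $\theta=0$ the two variables are independent and $\operatorname{Var}y_0\le1$, with equality if slot $0$ is occupied. The conditional second moment is therefore at most
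$$\frac{m^2}{\kappa^2}\Big[2q(1-q)\lambda_\circ^2+q\sum_{i\ge1}\lambda_i^2\Big]+C\delta .$$
Its average over the slots is $m/\kappa+C\delta$. ∎

### A.2 Analysis of a Scan

Every scan in Algorithm 1 has $b\le C/\sqrt s$ and $bH\le1$ as long as $r^2\le2$. We assume both below.

**Lemma A.2.** *Condition on the queue and its signs.*

*(i) Assume $\mathrm M(V,\lambda_0)$. Let $J$ be a set of queued coordinates, and let $\lambda\in\mathbb R^J$ satisfy $\|\lambda\|\le\lambda_0$ and $0\le\lambda_j\le2(\nu_j-b)_+/V$. Then*
$$\mathbb P(\text{all of $J$ is rejected})\le\exp\Big(-H\sum_{j\in J}\lambda_j\Big).$$

*(ii) A coordinate with $\nu_j\le b/2$ is accepted with probability at most $d^{-3}$.*

*(iii) Suppose $bH\ge\delta/2$. Suppose the queue has at most $k$ null coordinates, where $k\ge m$, and $k_1$ other coordinates. Except with probability $C_\delta(1/k+1/s)$, the number of samples used is at most*
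$$(1+3\delta)\frac{kH}{mb}+(k_1+1)T .$$

*Proof.* (i) We have $-\lambda_j(\nu_j-b)+V\lambda_j^2/2\le0$. So $\exp(-\sum_J\lambda_jZ_j)$ is a supermartingale. It ends at a value of at least $1$ if all of $J$ is rejected.

(ii) Use $\mathrm M(V,c)$ with $V=C$, and let $t_j$ count the updates of $j$. The process
$$\exp\Big(\frac{bZ_j}{2V}+\frac{t_jb^2}{8V}\Big)$$
is a supermartingale. Acceptance therefore has probability at most $C\exp(-c\log^2d)\le d^{-3}$.

(iii) Put $R=(1+3\delta)kH/b$. Stop when the number $R'$ of updates to null coordinates first reaches $R$, or when the scan ends. Then $R'\le R+m\le2R$.

Over these updates, let $\Xi$ be the sum of the scores and $\Omega$ the sum of $(|\xi_j-b|-\delta H)_+$. A balance is positive before its latest update, so summing over null coordinates gives
$$\Xi-bR'\ge-(1+\delta)kH-\Omega .$$
Thus $R'\ge R$ forces $\Xi+\Omega\ge2\delta kH$.

Null scores have mean zero, bounded covariance operator and bounded fourth moments. Optional stopping gives $\mathbb E\Xi^2\le CR$ and $\mathbb E\Omega\le CR/(\delta H)^3$. By Chebyshev's and Markov's inequalities,
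$$\mathbb P(R'\ge R)\le C_\delta(1/k+b^2).$$
Otherwise there are at most $R+k_1T$ updates in all. Each sample makes $m$ updates until the queue empties, and at most $T$ samples follow. ∎

### A.3 The Seed

Let $\tau$ be the largest number with $\sum_{j:u_j^2\ge\tau}u_j^2\ge\delta$. Then
$$\sum_{j:\,u_j^2>\tau}u_j^2<\delta,\qquad\text{and hence}\qquad s\tau\ge1-\delta .$$

Write $M=\|u_{\mathcal L}\|^2$ and $\rho=a^Tu$, so that $\rho^2\le M$. Fix the sign of $u$ so that $u_{j_0}\ge0$. Call the state *good* if
$$\rho>0,\qquad(1-\delta)M\le r^2\le\rho^2,\qquad M\ge\tau/2,\qquad u_j^2\ge\frac1{32s}\ \text{ for all }j\in\mathcal L .$$
In a good state, $sr^2\ge1/4$ and $|\mathcal L|\le32sM$.

**Lemma A.3.** *With probability at least $1-C\delta$, Step 1 uses at most $C_\delta n_0$ samples and ends in a good state.*

*Proof.* Apply Lemma A.2(i) to $J=\{j:u_j^2\ge\tau\}$ with $\lambda_j=c\theta u_j^2$. This is allowed because $\nu_j-b\ge\theta u_j^2/2$ on $J$. Some member of $J$ is accepted except with probability $e^{-c/\delta}$. Accurate readings then give $u_{j_0}^2\ge\tau-\delta/(4s)\ge\tau/2$ and $M-\delta/(4s)\le r^2\le M$. The state is good.

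It remains to bound the cost. Each increment $\eta=v_j^2-1-b$ is at least $-2$. By Wald's identity, a null coordinate receives at most $(H+2)/b\le C_\delta s/\theta^2$ updates in expectation.

For a non-null coordinate, put $\lambda=C_1\theta(u_j^2+1/s)$. We have $\mathbb E\eta\le\theta u_j^2$ and $\mathbb E\min(\eta,0)^2\ge c$. The inequality $e^{-y}\ge1-y+\frac12\min(y,0)^2$ then gives $\mathbb Ee^{-\lambda\eta}\ge1+c\lambda^2$ when $C_1$ is large.

Let $f(z)=1-e^{-\lambda(z+2)}$. The process $f(Z_j)$ is nonnegative, and its expected change at each update is at most $-c\lambda^2(1-f(Z_j))$. Summed over the updates, $f(Z_j)$ therefore has expectation at most $Tf(H)$, and $1-f(Z_j)$ has expectation at most $f(H)/(c\lambda^2)$. Adding the two bounds, the expected number of updates is at most
$$(H+2)\big(\lambda T+C/\lambda\big).$$
The sum of this over the support is at most $C_\delta s^2\log^2d/\theta^2$.

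By Lemma A.2(ii), no null coordinate is accepted, except with probability $d^{-2}$. Reading an accepted coordinate takes at most $T$ samples, which is the number of updates it has already received. The cost of Step 1 is thus at most $1/m$ times the null updates, plus twice the other updates, plus $T$. Markov's inequality and (2) complete the proof. ∎

### A.4 One Sweep

**Lemma A.4.** *Start a sweep in a good state with $r^2<\delta^8$. Except with probability*
$$\exp\Big(-\frac{\delta^2\gamma M}{4\tau}\Big)+\frac{4\gamma M}{\delta^2}+C_\delta\Big(\frac1{\log^4d}+\frac1s\Big), \tag{3}$$
*the sweep increases $M$ by at least $(1-C\delta)\gamma M$, ends in a good state, and uses at most $(1+C\delta)\gamma n_0$ samples.*

*Proof.* Note that $M\le2\delta^8$ and $1/(2s)\le p\le1$.

*Growth.* Let $\mathcal Q$ be the event that the queued coordinates have total squared magnitude at most $\delta$. By Markov's inequality it fails with probability at most $2p/\delta\le4\gamma M/\delta^2$. On $\mathcal Q$, Lemma A.1 gives $\mathrm M(V,\delta)$ with $V=(1+C\delta)m/\kappa$.

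Define
$$\mathcal J=\{j\notin\mathcal L:0<u_j^2\le\tau\},\qquad g(x)=\min\{(2x-1)_+,2\},\qquad g_j=g(\sqrt s\,|u_j|).$$
For $x\ge0$ we have $x^2g(x)\ge2x^2-1$, because $2x^3-3x^2+1=(x-1)^2(2x+1)\ge0$. Since $|\mathcal J|\le s$ and $\|u_{\mathcal J}\|^2\ge1-2\delta$,
$$\sum_{j\in\mathcal J}u_j^2g_j\ge2\|u_{\mathcal J}\|^2-1\ge1-4\delta. \tag{4}$$

Put $\lambda_j=2bg_j/V$ for $j\in\mathcal J$. Then $\lambda_j\le Cr|u_j|$, so $\|\lambda\|\le\delta$. If $j$ is queued with the correct sign, then $\nu_j\ge\theta r|u_j|=2b\sqrt s|u_j|$, and so $(\nu_j-b)_+\ge bg_j$.

Let $I_j$ indicate that $j$ is accepted. Apply Lemma A.2(i) to the correctly signed queued members of a set $J\subseteq\mathcal J$, and average over the queue. This gives
$$\mathbb P(\mathcal Q,\ I_j=0\text{ for all }j\in J)\le\prod_{j\in J}(1-p_j),\qquad p_j=\frac p2\big(1-e^{-H\lambda_j}\big). \tag{5}$$
Here $H\lambda_j=\delta g_j/(1+C\delta)$, so $p_j\ge(1-C\delta)\gamma r^2g_j$. By (4),
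$$\Gamma:=\sum_{j\in\mathcal J}u_j^2p_j\ge(1-C\delta)\gamma M .$$

We now follow Panconesi and Srinivasan (1997). For $t\ge0$, expand the product $\prod_j[1+(e^{tu_j^2}-1)(1-I_j)]$ and apply (5) to each term. Dividing by $e^{t\sum u_j^2}$ gives
$$\mathbb E\Big[\mathbf 1_{\mathcal Q}\,e^{-t\sum_{\mathcal J}u_j^2I_j}\Big]\le\prod_{j\in\mathcal J}\big(1-p_j+p_je^{-tu_j^2}\big).$$
The right side is the Laplace transform for independent indicators, and the weights are at most $\tau$. By the Chernoff bound, the probability that $\mathcal Q$ holds and $\sum_{\mathcal J}u_j^2I_j<(1-\delta)\Gamma$ is at most $e^{-\delta^2\Gamma/(2\tau)}$. This is at most the first term of (3).

*The new state.* By Lemma A.2(ii), except with probability $d^{-2}$, each accepted $j$ has $\theta\rho|u_j|>b/2$. Hence $u_j^2\ge1/(32s)$.

Let primes denote updated values. Accurate readings in (c) differ from $\theta\rho\,u_{\mathcal L'}$ by a vector of norm at most $\delta\theta r^2/4\le\frac\delta4\theta\rho\sqrt{M'}$. Therefore $\rho'>0$ and $\rho'^2\ge(1-\delta^2/16)M'$. Step (d) gives $\rho'^2-\delta r^2/2\le r'^2\le\rho'^2$. The new state is good.

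*Cost.* By (1), $pd\ge\frac12m\log^4d$. Binomial tail bounds show that, except with probability $C_\delta/\log^4d$, the queue has at most $k=(1+\delta)pd$ null coordinates and at most
$$k_1\le2ps+C\log d\le C_\delta sr^2\log d$$
others. In Lemma A.2(iii), the main term is $(1+3\delta)(1+\delta)$ times
$$\frac{pdH}{mb}=\frac{2\gamma r^2d}{\delta}\cdot\frac{\delta}{2\kappa b^2}=\gamma n_0 .$$

The term $(k_1+1)T$ is at most $C_\delta s^2\log^3d/\theta^2$. Since $|\mathcal L'|\le C_\delta sr^2\log d$, the readings cost at most
$$\frac{C_\delta|\mathcal L'|^2\log d}{(\theta r^2)^2}\le\frac{C_\delta s^2\log^3d}{\theta^2}.$$
By (2), both are below $\delta\gamma n_0$. ∎

### A.5 Warmup Iterations

Consider the sweeps up to the first failure. The first sweep has $M\ge\tau/2$ and $\gamma=\delta^{-5}$, so the first two terms of (3) total at most $C\delta$. After it, $M\ge\delta^{-5}\tau/4$.

Each later sweep multiplies $M$ by at least $1+\delta/2$, so there are at most $C\delta^{-1}\log s$ of them. We sum the three terms of (3) over these sweeps.

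- The first terms total at most $\sum_{i\ge0}\exp\big(-\delta^{-2}(1+\delta/2)^i/16\big)\le C\delta$.
- The second terms total at most $C\delta^6$, because $M$ grows geometrically and is at most $2\delta^8$ at the start of every sweep.
- The third terms total $o(1)$ as $s\to\infty$.

So the seed and all sweeps succeed with probability at least $1-C\delta$.

On this event, the seed and the first sweep cost $C_\delta n_0$ samples. Each later sweep costs at most $(1+C\delta)\delta n_0$ and raises $\log M$ by at least $(1-C\delta)\delta$. After $n\ge C_\delta n_0$ samples, either the warmup has ended with $\rho^2\ge\delta^8$, or
$$\rho^2\ge\frac{c_\delta}{s}e^{(1-C\delta)n/n_0}.$$
This proves Theorem 4.1(i). It also shows that the warmup ends within $(1+C\delta)n^*+C_\delta n_0$ samples.

### A.6 Local Convergence

Now $\delta^8\le r^2\le\rho^2\le2$. Put $\mu=\delta\sqrt{\epsilon/s}$, so that $b=\theta r\mu$.

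In the scan that uses its correct sign, a coordinate has $\nu_j\ge b|u_j|/\mu$. Lemma A.2(i) with $J=\{j\}$ and $\lambda_j=c(\nu_j-b)_+$ shows that it is missed with probability at most $\exp(-c(|u_j|/\mu-1)_+)$. The missed coordinates thus have expected total squared magnitude at most $Cs\mu^2=C\delta^2\epsilon$. This total is at most $\epsilon/2$ with probability at least $1-C\delta$.

By Lemma A.2(ii), no null coordinate is accepted with probability $1-o(1)$, and then $|\mathcal L|\le s$. The vector of final readings, divided by $\theta\rho$, is within squared distance $\epsilon/2+s\mu^2\le\epsilon$ of $u$. Since $\|u\|\ge1$, the error is at most $\epsilon$.

By Lemma A.2(iii) with $k=d$, and by (1), the cost of this phase is, with probability $1-o(1)$, at most
$$\frac{Cd}{mb^2}+\frac{Cs\log^2d}{b^2}\le\frac{C_\delta n_0}{\epsilon}.$$
This completes the proof of Theorem 4.1. ∎

## Appendix B: Information-Theoretic Lower Bounds

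### B.1 Problem Setup

We may assume that each $A_t$ has $m$ orthonormal rows, since such a matrix whose row space contains the original one reveals at least as much. Let $\mathcal F_t$ be generated by the scheme's randomness and the first $t$ observations. The projector $P_t=A_t^TA_t$ is $\mathcal F_{t-1}$-measurable.

We prove Theorem 4.2(i) with $C\delta$ in place of $\delta$, for small $\delta$. Let $u=\mu X$, where the $X_j\in\{0,\pm1\}$ are independent and
$$\mathbb P(X_j=1)=\mathbb P(X_j=-1)=\frac\pi2,\qquad\pi=\frac{(1-\delta)s}{d},\qquad\mu^2=\frac1{(1-2\delta)s}.$$
By Chebyshev's inequality, $u\in\mathcal U$ with probability at least $1/2$. By hypothesis, $1/s$ and $\pi$ are as small as we wish in terms of $\delta$.

Write $\mathbb E_j=\mathbb E[\,\cdot\mid X_j=0]$. Let $\ell^\pm_{j,t}$ be the log-likelihood ratio of the first $t$ observations for $X_j=\pm1$ against $X_j=0$, with the other coordinates $X_{-j}$ at their true values. It is measurable with respect to $\mathcal G_j=\sigma(\mathcal F_t,X_{-j})$. Dropping the index $t$, Bayes' rule gives
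$$\mathbb P(X_j=\pm1\mid\mathcal G_j)=\frac{\pi e^{\ell_j^\pm}}{2\Lambda_j},\qquad\Lambda_j=1-\pi+\frac\pi2\big(e^{\ell_j^+}+e^{\ell_j^-}\big)\ge\frac12. \tag{6}$$
Moreover, $\mathbb EY=\mathbb E_j[\Lambda_jY]$ for every $\mathcal G_j$-measurable $Y\ge0$.

### B.2 A Potential for One Coordinate

Let $\omega$ equal $0$ on $(-\infty,\delta]$, equal $1$ on $[2\delta,\infty)$, and be linear in between. Define
$$\phi(\ell)=\int_{-\infty}^{\ell}(e^{\ell-x}-1)\,\omega(x)\,dx,\qquad\chi(\ell)=\frac12\int_{-\infty}^{\ell}\omega(x)\,dx,$$
$$W(\ell^+,\ell^-)=\phi(\ell^+)+\phi(\ell^-)+\chi(\ell^++\ell^-).$$
All three terms are nonnegative, and $W(0,0)=0$.

If $\omega(\ell^+)$ and $\omega(\ell^-)$ are both positive, then $\ell^++\ell^->2\delta$. Hence in all cases
$$\omega(\ell^+)+\omega(\ell^-)-\omega(\ell^++\ell^-)\le1. \tag{7}$$
For $\ell\ge2\delta$ we have $\phi(\ell)\ge e^{\ell-2\delta}-1-\ell$. So there is $K=K(\delta)\ge1$ with
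$$\phi(\ell)\ge e^{\ell-3\delta}\qquad\text{for }\ell\ge K. \tag{8}$$

**Lemma B.1.** *Condition on $\mathcal F_{t-1}$ and on $X$ with $X_j=0$, and write $P=P_t$. The expected increments at time $t$ of $W(\ell_j^+,\ell_j^-)$, of $-\ell_j^+$ and of $-\ell_j^-$ are each at most*
$$\mathcal E_{t,j}=\theta^2\mu^4\Big[\frac{1+\delta}{2}\big(\|PX\|^2P_{jj}+(PX)_j^2\big)+C_\delta P_{jj}\Big].$$

*Proof.* Put $w=\mu A_tX$, $z=A_te_j$ and $S=I+\theta ww^T$. The observation has covariance $S$. Under $X_j=\pm1$ it would have covariance $S^{1/2}(I\pm B_1+B_2)S^{1/2}$, where
$$B_1=\theta\mu\,S^{-1/2}(wz^T+zw^T)S^{-1/2},\qquad B_2=\theta\mu^2S^{-1/2}zz^TS^{-1/2}.$$
Let $\alpha=\|B_1\|_F$ and $\beta=\|B_2\|_F$. Since $S\succeq I$,
$$\alpha^2\le2\theta^2\mu^4\big(\|PX\|^2P_{jj}+(PX)_j^2\big),\qquad\beta^2\le\theta^2\mu^4P_{jj}. \tag{9}$$
Also $\theta w^TS^{-1}w\le1$, so $\alpha\le2\sqrt\theta\mu$. Thus $\alpha+\beta\le C/\sqrt s$ for every $X$.

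With $g\sim\mathcal N(0,I_m)$ and $B=\pm B_1+B_2$, the increment of $\ell_j^\pm$ is
$$D_\pm=\tfrac12g^T\big(I-(I+B)^{-1}\big)g-\tfrac12\log\det(I+B).$$
Expanding in the eigenvalues of $B$ gives $\mathbb ED_\pm=-\frac14\|B\|_F^2+O(\|B\|_F^3)$. It also gives
$$D_\pm=\pm\tfrac12(g^TB_1g-\operatorname{tr}B_1)+R_\pm,\qquad\|R_\pm\|_{L^3}\le C(\alpha^2+\beta).$$
Put $\varrho=\alpha^3+\alpha\beta+\beta^2$. It follows that
$$\mathbb ED_\pm=-\frac{\alpha^2}4+O(\varrho),\qquad\mathbb ED_\pm^2=\frac{\alpha^2}2+O(\varrho),\qquad\mathbb E|D_\pm|^3+\mathbb E(D_++D_-)^2=O(\varrho).$$

Since $\mathbb Ee^{D_\pm}=1$, subtracting a multiple of $e^\ell$ from $\phi$ does not change its expected increment. Take $f(\ell)=\phi(\ell)-e^\ell\int_{\mathbb R}e^{-x}\omega(x)\,dx$. Then
$$f'(\ell)=-\int_\ell^\infty e^{\ell-x}\omega(x)\,dx\in[-1,0],\qquad f''=f'+\omega .$$
So $f''$ is $(2/\delta)$-Lipschitz, and $\chi'=\omega/2$ is $(1/\delta)$-Lipschitz. Expand $f$ to second order and $\chi$ to first order. The expected increment of $W$ is
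$$\frac{\alpha^2}{4}\big[\omega(\ell^+)+\omega(\ell^-)-\omega(\ell^++\ell^-)\big]+O(\varrho/\delta).$$
By (7), all three expected increments are at most $\alpha^2/4+C\varrho/\delta$. For large $s$ this is at most $(1+\delta)\alpha^2/4+C_\delta\beta^2$. Now apply (9). ∎

### B.3 Discovered and Undiscovered Coordinates

Define the accumulated energy
$$\Phi_t=\frac\pi2\sum_j\mathbb E_j\sum_{i\le t}\mathcal E_{i,j}.$$
Call $j$ *discovered* at time $t$ if $X_j\ne0$ and the log-likelihood ratio for its true sign is at least $K$. Let $N$ be the number of discovered coordinates. Let $U$ be $X$ with the discovered coordinates set to zero, and put $\bar U_j=\mathbb E[U_j\mid\mathcal G_j]$.

**Lemma B.2.** *We have*
$$\mathbb EN\le e^{3\delta}\Phi_t,\qquad\mathbb E\|\bar U\|^2\le C_\delta\pi\Phi_t,\qquad\mathbb E\big[\,|U_j|\;\big|\;\mathcal G_j\big]\le C_\delta\pi .$$

*Proof.* By (6), (8) and Lemma B.1,
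$$\mathbb EN=\frac\pi2\sum_{j,\pm}\mathbb E_j\big[e^{\ell_j^\pm}\mathbf 1\{\ell_j^\pm\ge K\}\big]\le e^{3\delta}\,\frac\pi2\sum_j\mathbb E_jW(\ell_j^+,\ell_j^-)\le e^{3\delta}\Phi_t .$$

Let $h(\ell)=e^\ell\mathbf 1\{\ell<K\}$. By (6), $\bar U_j=\pi\big(h(\ell_j^+)-h(\ell_j^-)\big)/(2\Lambda_j)$. For all real $\ell$ we have $(h(\ell)-1)^2\le C_\delta(e^\ell-1-\ell)$, and $\mathbb E_je^{\ell_j^\pm}=1$. Therefore
$$\mathbb E\bar U_j^2=\mathbb E_j[\Lambda_j\bar U_j^2]\le\pi^2\sum_\pm\mathbb E_j\big(h(\ell_j^\pm)-1\big)^2\le C_\delta\pi^2\sum_\pm\mathbb E_j[-\ell_j^\pm].$$
Sum over $j$ and use Lemma B.1.

Finally, (6) gives $\mathbb E[|U_j|\mid\mathcal G_j]\le2\pi e^K$. ∎

### B.4 The Energy Budget

Let $P$ be any $\mathcal F_t$-measurable orthogonal projector of rank $m$. For $x\in\{0,\pm1\}^d$ define
$$q(x)=\frac{\sum_{i:x_i\ne0}(Px)_i^2}{\|Px\|^2},\qquad\psi(x)=m+1+\delta-2q(x),\qquad G(x)=\psi(x)\|Px\|^2,$$
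with $q(x)=0$ if $Px=0$. Then $\delta m\le\psi\le3m$ and $q\psi\le\kappa+\delta$.

Because $P\succeq(Px)(Px)^T/\|Px\|^2$, we have $\sum_{i:x_i\neq0}P_{ii}\ge q(x)$. Consequently
$$\sum_{j:\,x_j=0}\big(\|Px\|^2P_{jj}+(Px)_j^2\big)\le\big(m-q(x)+1-q(x)\big)\|Px\|^2\le G(x). \tag{10}$$

**Lemma B.3.** $\ \mathbb EG(X)\le(1+C\delta)\,\kappa\,(\Phi_t+C_\delta\pi m)$.

*Proof.* Put $F(x)=\psi(x)Px$. Then
$$G(X)=(X-U)^TF(X)+U^TF(X).$$

*Discovered coordinates.* The vector $X-U$ has $N$ entries equal to $\pm1$, all in the support of $X$. By Cauchy–Schwarz,
$$(X-U)^TF(X)\le\psi\,\|PX\|\sqrt{qN}\le\frac G2+\frac{q\psi N}{2}\le\frac G2+\frac{(\kappa+\delta)N}{2}. \tag{11}$$

*Removing one coordinate.* Let $X'$ be $X$ with its $j$th entry set to zero. Then
$$|(PX)_j-(PX')_j|\le P_{jj},\qquad\|PX-PX'\|\le\sqrt{P_{jj}} .$$
Suppose $PX\ne0$. Let $y$ and $y'$ be the unit vectors along $PX$ and $PX'$, with $y'=0$ if $PX'=0$. Then $\|y-y'\|\le2\sqrt{P_{jj}}/\|PX\|$ and $y_j^2\le P_{jj}$, so
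$$|q(X)-q(X')|\le2\|y-y'\|+y_j^2\le\frac{4\sqrt{P_{jj}}}{\|PX\|}+P_{jj}.$$
Combining this with $|(PX)_j|\le\sqrt{P_{jj}}\,\|PX\|$ gives
$$|F_j(X)-F_j(X')|\le P_{jj}\big(3m+8+2\|PX\|\big)\le CP_{jj}\big(m+\|PX'\|\big). \tag{12}$$
If $PX=0$, then (12) holds directly.

*Undiscovered coordinates.* Both $F_j(X')$ and the right side of (12) are $\mathcal G_j$-measurable. Hence $\mathbb E[(U_j-\bar U_j)F_j(X')]=0$, and the last bound of Lemma B.2 gives
$$\mathbb E\big[(U_j-\bar U_j)F_j(X)\big]\le C_\delta\pi\,\mathbb E\big[P_{jj}(m+\|PX\|)\big].$$
Sum over $j$, using $\sum_jP_{jj}=m$:
$$\mathbb E\,U^TF(X)\le3m\,\mathbb E\big[\|\bar U\|\,\|PX\|\big]+C_\delta\pi m\big(m+\mathbb E\|PX\|\big).$$
Since $m\|PX\|^2\le G/\delta$, Young's inequality bounds the right side by
$$\frac\delta2\,\mathbb EG+C_\delta m\big(\mathbb E\|\bar U\|^2+\pi m\big).$$

Add (11) and apply Lemma B.2:
$$(1-\delta)\,\mathbb EG\le\big[(\kappa+\delta)e^{3\delta}+C_\delta\pi m\big]\Phi_t+C_\delta\pi m^2 .$$
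The claim follows because $m\le2\kappa$ and we may assume $C_\delta\pi\le\delta$. ∎

### B.5 Final Lower Bound

*Proof of Theorem 4.2(i).* Apply (10) and Lemma B.3 with $P=P_{t+1}$. Since $\pi\mu^4\le(1+C\delta)/(sd)$,
$$\begin{aligned}
\Phi_{t+1}-\Phi_t&=\frac{\pi}{2(1-\pi)}\,\mathbb E\sum_{j:X_j=0}\mathcal E_{t+1,j}\\
&\le\frac{(1+C\delta)\theta^2}{4sd}\big(\mathbb EG+C_\delta m\big)\\
&\le\frac{1+C\delta}{n_0}\big(\Phi_t+C_\delta(1+\pi m)\big).
\end{aligned}$$
As $\Phi_0=0$, this gives $\Phi_n\le C_\delta(1+\pi m)e^{(1+C\delta)n/n_0}$.

Now apply Lemma B.3 at time $n$, with a rank-$m$ projector whose range contains $\hat u$:
$$\mathbb E(\hat u^TX)^2\le\frac{\mathbb EG}{\delta m}\le C_\delta(1+\pi m)\,e^{(1+C\delta)n/n_0}.$$
On the event $u\in\mathcal U$, which has probability at least $1/2$, we have $(\hat u^T\bar u)^2\le\mu^2(\hat u^TX)^2$. Finally, $\mu^2(1+\pi m)\le2(1/s+m/d)$. ∎

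### B.6 Small Error and Non-Adaptive Measurements

For covariance matrices $S,S'\succeq I/2$, bounding the divergence by its symmetrization gives
$$D_{\rm KL}\big(\mathcal N(0,S)\,\|\,\mathcal N(0,S')\big)\le\tfrac12\operatorname{tr}\big[S'^{-1}(S-S')S^{-1}(S-S')\big]\le2\|S-S'\|_F^2. \tag{13}$$

*Proof of Theorem 4.2(ii) and the lower bound in Theorem 4.4.* Take $u=e_\iota+\mu X$ with $\mu^2=10^4\epsilon/s$. The index $\iota$ is uniform on the first $\lfloor d/2\rfloor$ coordinates. The vector $X$ is supported on the remaining $d'$ coordinates, with independent entries as before and $\pi=s/(2d')$. As $s\to\infty$, $\|X\|/\sqrt{s/2}\to1$ in $L^2$, and $u\in\mathcal U$ with probability tending to one. We add $\iota$ to each $\mathcal G_j$.

Suppose the error is at most $\epsilon$. Then $\hat u=\beta u+w$ with $|\beta|\ge0.7$ and $\|w\|\le\sqrt\epsilon$. So $|\hat u_\iota|\ge1/2$ and
$$\|\hat u/\hat u_\iota-u\|=\|w-w_\iota u\|/|\hat u_\iota|\le5\sqrt\epsilon=\mu\sqrt s/20 .$$
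Let $y$ be the unit vector along the last $d'$ coordinates of $\hat u/\hat u_\iota$, or zero if this is undefined. If also $\|X\|\ge\sqrt s/2$, then $y^TX\ge0.99\|X\|$. In every case $y^TX\ge-\|X\|$. Success probability $3/4$ therefore implies $\mathbb E\,y^TX\ge c\sqrt s$.

The vector $y$ is measurable with respect to every $\mathcal G_j$. With $\bar X_j=\mathbb E[X_j\mid\mathcal G_j]$, we get $\mathbb E\,y^T\bar X\ge c\sqrt s$, and so $\mathbb E\|\bar X\|^2\ge cs$. On the other hand, (6) gives
$$\mathbb E\bar X_j^2\le\frac\pi2\,\mathbb E_j\frac{(e^{\ell_j^+}-e^{\ell_j^-})^2}{e^{\ell_j^+}+e^{\ell_j^-}}\le\pi\mathsf H_j^2,\qquad\mathsf H_j^2:=\mathbb E_j\big(e^{\ell_j^+/2}-e^{\ell_j^-/2}\big)^2 .$$
Hence $\sum_j\mathsf H_j^2\ge cd$.

Let $Q_j^x$ be the joint law of $(\iota,X_{-j})$ and the transcript, given $X_j=x$. Then $\mathsf H_j^2$ is the squared Hellinger distance between $Q_j^+$ and $Q_j^-$. Squared Hellinger distance is at most Kullback–Leibler divergence.

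For an adaptive scheme, the triangle inequality, the chain rule and (13) give
$$\sum_j\mathsf H_j^2\le2\sum_{j,\pm}D_{\rm KL}(Q_j^0\|Q_j^\pm)\le C\theta^2\mu^2\sum_{t,j}\mathbb E\big[(1+\|u\|^2)(P_t)_{jj}\big]\le C\theta^2\mu^2mn .$$
Therefore $n\ge c\,sd/(m\theta^2\epsilon)$.

For a non-adaptive scheme, let $u^{(j)}$ be $u$ with coordinate $j$ set to zero. It is independent of $A_t$ and satisfies $\mathbb E\,u^{(j)}u^{(j)T}\preceq(C/d)I$. Comparing the two signs directly gives
$$\sum_j\mathsf H_j^2\le\sum_jD_{\rm KL}(Q_j^+\|Q_j^-)\le C\theta^2\mu^2\sum_{t,j}\mathbb E\big[\|A_tu^{(j)}\|^2(P_t)_{jj}\big]\le\frac{C\theta^2\mu^2m^2n}{d}.$$
Therefore $n\ge c\,sd^2/(m^2\theta^2\epsilon)$. ∎

*Proof of the upper bound in Theorem 4.4.* Split the coordinates into $O(d/m)$ groups of size at most $\max\{1,\lfloor m/2\rfloor\}$. Estimate the block of $\Sigma$ for each unordered pair of groups by the empirical covariance of $k$ fresh samples. When $m=1$, use $k$ samples along each of $e_i\pm e_j$ instead. Call the resulting symmetric matrix $\hat\Sigma$.

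For a fixed unit vector $x$, the quantity $x^T(\hat\Sigma-\Sigma)x$ is a sum of independent centered terms. A term from groups $\mathcal A,\mathcal B$ has subexponential norm at most $C\|x_{\mathcal A}\|\|x_{\mathcal B}\|/k$. By Bernstein's inequality, the sum exceeds $t$ in absolute value with probability at most $2e^{-ck\min(t,t^2)}$.

Take a union bound over $\frac14$-nets of the unit spheres on all supports of size $2s$. These nets have at most $(9d)^{2s}$ points in total. With $k=Cs\log d/(\theta^2\epsilon)$, every $2s\times2s$ principal submatrix of $\hat\Sigma-\Sigma$ has norm at most $\theta\sqrt\epsilon/2$, with probability at least $3/4$.

Let $\hat u$ maximize $x^T\hat\Sigma x$ over $s$-sparse unit vectors, and let $\varphi$ be its angle to $\bar u$. Then
$$\theta\sin^2\varphi\le\operatorname{tr}\big[(\hat\Sigma-\Sigma)(\hat u\hat u^T-\bar u\bar u^T)\big]\le\theta\sqrt\epsilon\,|\sin\varphi| .$$
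So the error is at most $\epsilon$, and the scheme uses $O(kd^2/m^2)$ samples. ∎

### B.7 Uncalibrated Noise

*Proof of Theorem 4.5.* Let $Q_0$ and $Q_u$ be the laws of the transcript under the covariances $I$ and $\Sigma_u$. Note that $\Sigma_u\succeq I/2$. With $z_{t,i}=A_te_i$, the chain rule and (13) give
$$D_{\rm KL}(Q_0\|Q_u)\le2\theta^2\,\mathbb E_{Q_0}\sum_t\Big\|\sum_{i\ne j}u_iu_j\,z_{t,i}z_{t,j}^T\Big\|_F^2 .$$
Under $Q_0$ the measurements do not depend on $u$. The signs of $u$ are independent, and $\mathbb E\,u_i^2u_j^2\le d^{-2}$ for $i\ne j$. Averaged over $u$, each squared norm is therefore at most
$$\frac2{d^2}\sum_{i,j}\|z_{t,i}\|^2\|z_{t,j}\|^2=\frac{2m^2}{d^2}.$$
The average divergence is thus at most $4\theta^2m^2n/d^2$. By Pinsker's and Jensen's inequalities, the average total variation distance between $Q_0$ and $Q_u$ is at most $\theta m\sqrt{2n}/d$.

Under $Q_0$ the output is independent of $u$, so $(\hat u^Tu)^2$ has mean $1/d$. Since this variable lies in $[0,1]$, passing to $Q_u$ raises its mean by at most the total variation distance. ∎
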